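# A short proof of component-wise convergence rates for multiple-subject sparse vector autoregressive models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multiple-subject vector autoregression (multi-VAR) model splits each subject's transition matrix into common and unique paths. Kim, Fisher and Pipiras (2025) showed that aggregating and thresholding debiased Lasso estimators recovers each component at a rate governed by its own sparsity and sample size. A short proof of this result is given, with the Hanson–Wright inequality as its only external input. One convexity estimate handles both Lasso steps and the nodewise normalization, so no cone condition, sample restricted eigenvalue, prediction bound or central limit theorem is needed. The growth condition is also weakened. The original statement omits two qualifications, a constant factor in the thresholds and a balance of the sample lengths, and is shown to be false without either one.

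**Keywords:** High-dimensional time series, heterogeneity, debiased Lasso, Hanson–Wright inequality.

## 1 Introduction

### 1.1 Common and Unique Paths in High-Dimensional Time Series

When the same $d$ variables are recorded over time on $K$ subjects, part of the dynamics may be shared and part may be individual. The multi-VAR model (Fisher et al., 2022) expresses this by writing the vectorized transition matrix of subject $k\in[K]=\{1,\dots,K\}$ as
$$\beta^{(k)}=\alpha^{(0)}+\alpha^{(k)}.\tag{1}$$
The entries of $\alpha^{(0)}$ are the *common paths*, and those of $\alpha^{(k)}$ are the *unique paths*.

Kim, Fisher and Pipiras (2025), henceforth KFP, estimate (1) by fitting each subject separately and combining the fits with a robust loss. Their main result, Proposition S.1.1, gives $\ell_2$ errors of orders
$$\sqrt{\frac{\|\alpha^{(0)}\|_0\log d^2}{KN_{\min}}}\qquad\text{and}\qquad\sqrt{\frac{\|\alpha^{(k)}\|_0\log d^2}{N_k}},\tag{2}$$
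where $N_k$ is the sample length of subject $k$ and $N_{\min}=\min_kN_k$. The proof passes through nine lemmas and imports the theory of the Lasso for VAR models. We give a direct proof for the same estimator.

### 1.2 Related Works

Lee et al. (2017) studied averaging and thresholding of debiased Lasso estimators. Maity et al. (2022) extended the scheme to heterogeneous regressions with independent observations, and the identification condition used here is theirs. KFP combine this scheme with the Lasso bounds of Basu and Michailidis (2015) and Basu et al. (2024), the nodewise analysis of van de Geer et al. (2014), and a martingale central limit theorem.

For one subject, Zhu and Liu (2020) analyze the nodewise debiased Lasso through cone conditions and prediction bounds. Uematsu and Yamagata (2023) obtain a linear expansion close to ours, with a different precision matrix estimator and additional logarithmic factors. Zheng and Raskutti (2019) and Chen and Zhu (2026) apply the Hanson–Wright inequality to sub-Gaussian VAR models.

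Several devices below are borrowed. Localization by convexity follows van de Geer (2007, 2008), and entrywise comparison of Gram matrices follows van de Geer and Bühlmann (2009). The spectral bound on temporal covariances is as in Basu and Michailidis (2015). The passage from nodewise coefficients to the precision matrix follows van de Geer et al. (2014), and the thresholding step is that of Lee et al. (2017).

### 1.3 Contributions

The proof is shortened in three ways. First, the score averaged over subjects is itself a quadratic form in the innovations. The inequality that controls the Gram matrices therefore also gives the factor $K^{-1/2}$, and the proof has only one probabilistic step. Second, one lower bound on the Lasso objective controls both its minimizer and its minimum value. The nodewise normalizing constant is exactly such a minimum value, so neither the nodewise optimality conditions nor a prediction bound is needed. Third, the contributions of inliers and outliers to the truncated loss vary on disjoint sets, which reduces identification to maximizing one quadratic.

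### 1.4 Organization of Paper

Sections 2 and 3 recall the model and the estimator, and Section 4 discusses the scope of the result. The Supplementary Material contains the statement (S.1), its proof (S.2), three lemmas (S.3), and examples concerning the qualifications (S.4).

## 2 Model Description

### 2.1 Multi-VAR Model

As in KFP's theory, the lag order is one. Subject $k$ is observed at times $0,\dots,N_k$ and follows the stationary solution of
$$X_t^{(k)}=\Phi^{(k)}X_{t-1}^{(k)}+\epsilon_t^{(k)},\qquad \epsilon_{i,t}^{(k)}=\sigma_{k,i}\,\xi_{i,t}^{(k)},$$
where $\Phi^{(k)}$ has spectral radius below one and $\sigma_{k,i}>0$. The $\xi_{i,t}^{(k)}$ are independent, with mean zero, variance one and sub-Gaussian norm at most $L$. KFP describe the innovations as white noise, but their proof uses independent subjects and bounds for Gaussian VAR models. The present setting includes that case.

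Let $\mathcal X^{(k)}$ have rows $X_0^{(k)\prime},\dots,X_{N_k-1}^{(k)\prime}$. Let $\mathcal Y_i^{(k)}$ and $E_i^{(k)}$ collect $X_{i,t}^{(k)}$ and $\epsilon_{i,t}^{(k)}$ over $t\in[N_k]$. Then
$$\mathcal Y_i^{(k)}=\mathcal X^{(k)}\beta_i^{(k)}+E_i^{(k)},$$
where $\beta_i^{(k)}=(\beta_{ij}^{(k)})_{j\in[d]}$ is the $i$th row of $\Phi^{(k)}$, written as a column.

### 2.2 Identification

Given $\eta_{ij}>0$, the decomposition (1) is fixed by
$$\alpha_{ij}^{(0)}=\operatorname*{argmin}_{x\in\mathbb R}\ \sum_{k=1}^K\min\{(\beta_{ij}^{(k)}-x)^2,\eta_{ij}^2\}.\tag{3}$$

## 3 Estimation

The first two steps concern one subject, whose index is omitted. Put $\hat\Sigma=\mathcal X'\mathcal X/N$.

**Sparse estimation:** Let $\hat\beta_i$ minimize $\frac1{2N}\|\mathcal Y_i-\mathcal Xb\|_2^2+\lambda_i\|b\|_1$ over $b\in\mathbb R^d$.

**Debiasing:** The nodewise regression of column $j$ of $\mathcal X$ on the other columns can be written as
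$$\hat\tau_j^2=\min_{v:\,v_j=1}\{v'\hat\Sigma v+\lambda_j^*\|v_{-j}\|_1\}.\tag{4}$$
Let $\hat\Gamma_j$ be a minimizer, and set
$$\hat\Theta_j=\hat\Gamma_j/\hat\tau_j^2,\qquad g_i=\mathcal X'(\mathcal Y_i-\mathcal X\hat\beta_i)/N,\qquad \tilde\beta_{ij}=\hat\beta_{ij}+\hat\Theta_j'g_i.$$

**Identification:** Define $\tilde\alpha^{(0)}$ by (3) with $\tilde\beta$ in place of $\beta$, and let $\tilde\alpha^{(k)}=\tilde\beta^{(k)}-\tilde\alpha^{(0)}$. The final estimators are
$$\hat\alpha_{ij}^{(k)}=\tilde\alpha_{ij}^{(k)}\,1\{|\tilde\alpha_{ij}^{(k)}|\ge\delta_k\},\qquad k=0,\dots,K.$$

With $\kappa_k=\sigma_{k,\max}^2/\sigma_{k,\min}^2$ and $e\in(0,3/7]$, the thresholds in KFP's proposition are
$$\delta_0^\circ=\max_k\kappa_k\sqrt{\frac{\log d^2}{(1-e)KN_{\min}}},\qquad \delta_k^\circ=\kappa_k\sqrt{\frac{\log d^2}{N_k}}.$$

## 4 Discussion

Proposition S.1.1 below gives the rates (2) with constants that do not depend on $K$. Its growth condition involves only row sparsity and allows $K$ to increase.

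Two qualifications must be added to KFP's statement. The thresholds must be $c\delta_k^\circ$ for a sufficiently large constant $c$, in agreement with their main text, which specifies thresholds up to proportionality. The rate for the $k$th unique component also requires $N_k=O(KN_{\min})$. Their proof uses both tacitly, the first when applying their Lemma S.3.1 and the second in the last step of their Lemma S.3.6. Section S.4 shows that neither can be removed. We do not consider their results on hypothesis testing.

## References

Basu, S., Das, S., Michailidis, G., and Purnanandam, A. (2024). A high-dimensional approach to measure connectivity in the financial sector. *Annals of Applied Statistics*, 18:922–945.

Basu, S. and Michailidis, G. (2015). Regularized estimation in sparse high-dimensional time series models. *Annals of Statistics*, 43:1535–1567.

Chen, K. and Zhu, Q. (2026). Private federated learning for high-dimensional time series. arXiv:2604.07135.

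Fisher, Z. F., Kim, Y., Fredrickson, B. L., and Pipiras, V. (2022). Penalized estimation and forecasting of multiple subject intensive longitudinal data. *Psychometrika*, 87:403–431.

Kim, Y., Fisher, Z. F., and Pipiras, V. (2025). Joint modeling and inference of multiple-subject high-dimensional sparse vector autoregressive models. arXiv:2510.14044.

Lee, J. D., Liu, Q., Sun, Y., and Taylor, J. E. (2017). Communication-efficient sparse regression. *Journal of Machine Learning Research*, 18(5):1–30.

Maity, S., Sun, Y., and Banerjee, M. (2022). Meta-analysis of heterogeneous data: integrative sparse regression in high-dimensions. *Journal of Machine Learning Research*, 23(198):1–50.

Rudelson, M. and Vershynin, R. (2013). Hanson–Wright inequality and sub-gaussian concentration. *Electronic Communications in Probability*, 18(82):1–9.

Uematsu, Y. and Yamagata, T. (2023). Discovering the network Granger causality in large vector autoregressive models. arXiv:2303.15158.

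van de Geer, S. (2007). On non-asymptotic bounds for estimation in generalized linear models with highly correlated design. *IMS Lecture Notes–Monograph Series*, 55:121–134.

van de Geer, S. (2008). High-dimensional generalized linear models and the Lasso. *Annals of Statistics*, 36:614–645.

van de Geer, S. and Bühlmann, P. (2009). On the conditions used to prove oracle results for the Lasso. *Electronic Journal of Statistics*, 3:1360–1392.

van de Geer, S., Bühlmann, P., Ritov, Y., and Dezeure, R. (2014). On asymptotically optimal confidence regions and tests for high-dimensional models. *Annals of Statistics*, 42:1166–1202.

Zheng, L. and Raskutti, G. (2019). Testing for high-dimensional network parameters in auto-regressive models. *Electronic Journal of Statistics*, 13:4977–5043.

Zhu, K. and Liu, H. (2020). Confidence intervals for parameters in high-dimensional sparse vector autoregression. arXiv:2009.09462.

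---

# Supplementary Material

## S.1 Theoretical Results

Write $\|\cdot\|$ for the spectral norm, $\Sigma^{(k)}=\operatorname{Cov}(X_t^{(k)})$ and $\Theta^{(k)}=(\Sigma^{(k)})^{-1}$. Let $s_k\ge1$ be the largest number of nonzero entries in a row of $\Phi^{(k)}$ or $\Theta^{(k)}$. Define
$$\kappa(\Phi)=\max_{|z|\le1}\|I-\Phi z\|\cdot\max_{|z|\le1}\|(I-\Phi z)^{-1}\|,\qquad M_k=\kappa_k\,\kappa^2(\Phi^{(k)}).$$
Both maxima are at least one, as $z=0$ shows. The noise levels are
$$r_0=\sqrt{\frac{\max_k\kappa_k\,\log d^2}{KN_{\min}}},\qquad r_k=\sqrt{\frac{\kappa_k\log d^2}{N_k}},\quad k\in[K].$$

**Assumption S.1.1.** We have $K\le d$ and, as $d\to\infty$,
$$\rho:=\max_{k\in[K]}M_k^2s_k\sqrt{K\log d/N_k}\to0.$$

KFP let $d,N_k\to\infty$ for a given set of subjects and assume
$$M_k^2\,\max_{|z|\le1}\|I-\Phi^{(k)}z\|^2\,\max\{s_k,\|\Phi^{(k)}\|_0\}\,\frac{\log d}{\sqrt{N_k}}\to0.$$
This implies Assumption S.1.1. If it holds uniformly in $k$, the implication extends to $K=O(\log d)$.

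**Assumption S.1.2.** For each $(i,j)$ there are a nonrandom set of inliers $\mathcal I_{ij}\subseteq[K]$ and numbers $\delta_{\rm in},\delta_{\min}$, possibly depending on $(i,j)$, such that:

- (a) $|\mathcal I_{ij}|\ge4K/7$.
- (b) Every inlier value $\beta_{ij}^{(k)}$ is within $\delta_{\rm in}$ of the mean of the inlier values.
- (c) Inlier and outlier values are at least $\delta_{\min}$ apart, and $2\delta_{\rm in}<\eta_{ij}<\delta_{\min}/2$. If there are no outliers, $\delta_{\min}=\infty$.

These conditions are part of KFP's Assumption S.1.2. As in the proof of their Lemma S.3.6, the $N_k$ are called *sufficiently large* when the noise fits within the margins in (c):
$$4C\max_{k\in[K]}r_k\le\min\{\eta_{ij}-2\delta_{\rm in},\ \delta_{\min}-2\eta_{ij}\}\quad\text{for all }i,j.\tag{S.1}$$
Here and below, $C$ is the constant of Lemma S.3.1, which depends only on $L$. The penalties have the order used by KFP. For a fixed $A\ge6C$, all penalties $\lambda_i,\lambda_j^*$ of subject $k$ lie in
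$$[6C,A]\cdot\sigma_{k,\max}^2\,\kappa^2(\Phi^{(k)})\sqrt{\log d/N_k}.\tag{S.2}$$

**Proposition S.1.1.** *Let Assumptions S.1.1 and S.1.2, (S.1) and (S.2) hold. For all large $d$, with probability at least $1-12/d$, the bound*
$$\|\hat\alpha^{(k)}-\alpha^{(k)}\|_2\le2\delta_k\sqrt{\|\alpha^{(k)}\|_0}\tag{S.3}$$
*holds for $k=0$ if $\delta_0\ge Cr_0$, and for every $k\in[K]$ with $\delta_k\ge C(r_k+r_0)$.*

*In particular, for bounded $\kappa_k$ and $\delta_k=c\delta_k^\circ$ with a sufficiently large constant $c$:*

*(a)* $\displaystyle\|\hat\alpha^{(0)}-\alpha^{(0)}\|_2=\mathcal O_{\mathbb P}\Bigg(\sqrt{\frac{\|\alpha^{(0)}\|_0\log d^2}{KN_{\min}}}\Bigg)$;

*(b)* $\displaystyle\|\hat\alpha^{(k)}-\alpha^{(k)}\|_2=\mathcal O_{\mathbb P}\Bigg(\sqrt{\frac{\|\alpha^{(k)}\|_0\log d^2}{N_k}}\Bigg)$ *whenever $N_k=O(KN_{\min})$.*

KFP absorb the $\kappa_k$ into $\mathcal O_{\mathbb P}$. The bound (S.3) also covers unbounded $\kappa_k$.

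## S.2 Proof of Proposition S.1.1

**Normalization.** Dividing series $k$ by $\sigma_{k,\min}$ and its penalties by $\sigma_{k,\min}^2$ leaves $\tilde\beta^{(k)}$ unchanged. So assume $\sigma_{k,\min}=1$, and omit $k$ where possible. Put
$$\nu=CM\sqrt{\log d/N},\qquad\bar\lambda=AM\sqrt{\log d/N}.$$
All penalties lie in $[6\nu,\bar\lambda]$. Since $\rho\to0$, we may assume $4s\bar\lambda<1$ and $M\log d\le N$ for every subject.

We use two properties of the process:
$$\Sigma\succeq I,\qquad\|\operatorname{Cov}(\mathcal Xu)\|\le M\|u\|_2^2\quad(u\in\mathbb R^d).\tag{S.4}$$
The first follows from $\Sigma=\Phi\Sigma\Phi'+\Sigma_\epsilon$, where $\Sigma_\epsilon=\operatorname{Cov}(\epsilon_t)\succeq I$. For the second, the representation $X_t=\sum_{l\ge0}\Phi^l\epsilon_{t-l}$ and Parseval's identity give
$$\operatorname{Var}\Big(\sum_ta_tu'X_t\Big)=\frac1{2\pi}\int_{|z|=1}\Big|\sum_ta_tz^t\Big|^2\,\big\|\Sigma_\epsilon^{1/2}(I-\Phi'z)^{-1}u\big\|_2^2\,|dz|\le M\|u\|_2^2\|a\|_2^2.$$
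In particular, $\Sigma\preceq MI$.

Let $\mathbf e_j$ be the $j$th basis vector, and put $\Theta_j=\Theta\mathbf e_j$, $\tau_j^2=1/\Theta_{jj}$ and $\Gamma_j=\tau_j^2\Theta_j$. Then
$$\Sigma\Gamma_j=\tau_j^2\mathbf e_j,\qquad\Gamma_j'\Sigma\Gamma_j=\tau_j^2\in[1,M],\qquad\|\Theta_j\|_1\le\sqrt s\,\|\Theta_j\|_2\le\sqrt s.$$

**Concentration.** By (S.4), every vector $U=\mathcal Xu$ satisfies
$$\mathbb E\|U\|_2^2\ge N\|u\|_2^2\ge\|\operatorname{Cov}U\|\log d,$$
which is the hypothesis of Lemma S.3.1. The hypothesis persists when such vectors are stacked over subjects, since the covariance is then block diagonal.

Let $W_i=\mathcal X'E_i/N$, which has mean zero. Apply the lemma with $U\in\{\mathcal X\mathbf e_j,\mathcal X\Gamma_j\}$ and $V\in\{\mathcal X\mathbf e_i,E_i\}$. Here $\mathbb E\|U\|_2^2\le NM$ and $\|\operatorname{Cov}V\|\le M$, so for all $i,j$,
$$\|(\hat\Sigma-\Sigma)\mathbf e_j\|_\infty\le\nu,\qquad\|(\hat\Sigma-\Sigma)\Gamma_j\|_\infty\le\nu,\qquad\|W_i\|_\infty\le\nu.\tag{S.5}$$

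Next let $J$ be a singleton or $\mathcal I_{ij}$. Let $U$ stack $\mathcal X^{(k)}\Theta_j^{(k)}/(|J|N_k)$, and let $V$ stack $E_i^{(k)}$, over $k\in J$. Then
$$\mathbb E\|U\|_2^2=\sum_{k\in J}\frac{\Theta_{jj}^{(k)}}{|J|^2N_k}\le\frac1{|J|\min_{k\in J}N_k},\qquad\|\operatorname{Cov}V\|\le\max_{k\in J}\kappa_k.$$
The same lemma, with $|\mathcal I_{ij}|\ge4K/7$, gives
$$\bigg|\frac1{|J|}\sum_{l\in J}\Theta_j^{(l)\prime}W_i^{(l)}\bigg|\le\begin{cases}\sqrt{1/2}\;Cr_k,&J=\{k\},\\[2pt]\sqrt{7/8}\;Cr_0,&J=\mathcal I_{ij}.\end{cases}\tag{S.6}$$

We have applied the lemma at most $6Kd^2$ times. Hence (S.5) and (S.6) hold simultaneously with probability at least $1-12/d$. The rest of the proof is deterministic on this event.

**Expansion.** Up to an additive constant, twice the Lasso objective at $\beta_i+h$ is the function $F$ of Lemma S.3.2, with $Q=\hat\Sigma$, $b=\beta_i$, $w=W_i$ and $\lambda=2\lambda_i$.

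Because $\Sigma\Gamma_j=\tau_j^2\mathbf e_j$, the objective (4) at $\Gamma_j+h$, with $h_j=0$, also has this form. Delete coordinate $j$ and take $b=\Gamma_j$, $w=-(\hat\Sigma-\Sigma)\Gamma_j$ and $\lambda=\lambda_j^*$. By (S.5), the lemma applies in both cases and gives
$$\|\hat\beta_i-\beta_i\|_1\le4s\bar\lambda,\qquad\|\hat\Gamma_j-\Gamma_j\|_1\le2s\bar\lambda.$$
It also shows that the minimum $\hat\tau_j^2$ is within $s\bar\lambda^2\le\bar\lambda$ of the value of the objective at $\Gamma_j$, which is
$$\tau_j^2+\Gamma_j'(\hat\Sigma-\Sigma)\Gamma_j+\lambda_j^*(\|\Gamma_j\|_1-1).$$
Therefore
$$|\hat\tau_j^2-\tau_j^2|\le2\bar\lambda\|\Gamma_j\|_1\le2\bar\lambda\sqrt s\,\tau_j^2\le\tau_j^2/2,$$
and so
$$\|\hat\Theta_j-\Theta_j\|_1=\frac{\|\hat\Gamma_j-\Gamma_j+(\tau_j^2-\hat\tau_j^2)\Theta_j\|_1}{\hat\tau_j^2}\le\frac{2s\bar\lambda+2s\bar\lambda\tau_j^2}{\tau_j^2/2}\le8s\bar\lambda.$$

Since $g_i=W_i-\hat\Sigma(\hat\beta_i-\beta_i)$ and $\Theta_j'\Sigma=\mathbf e_j'$, we have the identity
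$$\tilde\beta_{ij}-\beta_{ij}-\Theta_j'W_i=(\hat\Theta_j-\Theta_j)'g_i-\Theta_j'(\hat\Sigma-\Sigma)(\hat\beta_i-\beta_i).$$
Optimality of $\hat\beta_i$ gives $\|g_i\|_\infty\le\bar\lambda$, and (S.5) gives $\|(\hat\Sigma-\Sigma)\Theta_j\|_\infty\le\bar\lambda/6$. Thus
$$|\tilde\beta_{ij}-\beta_{ij}-\Theta_j'W_i|\le9s\bar\lambda^2\le9A^2\rho\sqrt{\frac{\log d}{KN}}.\tag{S.7}$$
The right side is $o(\min\{r_0,r_k\})$, uniformly in $k$. Together with (S.6), this yields, for large $d$ and all $i,j,k$,
$$|\tilde\beta_{ij}^{(k)}-\beta_{ij}^{(k)}|<Cr_k,\qquad\bigg|\frac1{|\mathcal I_{ij}|}\sum_{l\in\mathcal I_{ij}}(\tilde\beta_{ij}^{(l)}-\beta_{ij}^{(l)})\bigg|<Cr_0.\tag{S.8}$$

**Aggregation and thresholding.** The true values $\beta_{ij}^{(k)}$ satisfy the hypotheses of Lemma S.3.3. Replacing them by $\tilde\beta_{ij}^{(k)}$ changes each distance in that lemma by less than $2C\max_{k\in[K]}r_k$. By (S.1), the estimated values satisfy the hypotheses too. Hence $\alpha_{ij}^{(0)}$ and $\tilde\alpha_{ij}^{(0)}$ are the respective inlier means, and (S.8) gives
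$$\|\tilde\alpha^{(0)}-\alpha^{(0)}\|_\infty<Cr_0,\qquad\|\tilde\alpha^{(k)}-\alpha^{(k)}\|_\infty<C(r_k+r_0).$$

When this error is below $\delta_k$, thresholding returns zero at every zero entry of $\alpha^{(k)}$ and errs by at most $2\delta_k$ elsewhere. This proves (S.3). Finally, $r_k\le\delta_k^\circ$ for $k=0,\dots,K$, and $r_0=O(\delta_k^\circ)$ under the conditions of (b). Parts (a) and (b) follow. ∎

## S.3 Proofs of Lemmas

**Lemma S.3.1.** *Let $U,V\in\mathbb R^n$ have entries that are linear combinations of the $\xi_{i,t}^{(k)}$ with nonrandom square-summable coefficients. Suppose $\|\operatorname{Cov}U\|\log d\le\mathbb E\|U\|_2^2$. There is $C=C(L)$ such that, with probability at least $1-2d^{-4}$,*
$$|U'V-\mathbb EU'V|\le C\sqrt{\mathbb E\|U\|_2^2\;\|\operatorname{Cov}V\|\,\log d}.$$

*Proof.* We use the Hanson–Wright inequality (Rudelson and Vershynin, 2013, Theorem 1.1). If a finite vector $\xi$ has independent centered entries with sub-Gaussian norms at most $L$, then for every square matrix $B$ and $x\ge0$,
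$$\mathbb P(|\xi'B\xi-\mathbb E\xi'B\xi|>x)\le2\exp\Big(-c_0\min\Big\{\frac{x^2}{L^4\|B\|_F^2},\frac{x}{L^2\|B\|}\Big\}\Big),$$
where $c_0>0$ is an absolute constant.

Write $U=P\xi$, $V=R\xi$ and $B=P'R$. Then $\|P\|_F^2=\mathbb E\|U\|_2^2$, $\|P\|^2=\|\operatorname{Cov}U\|$ and $\|R\|^2=\|\operatorname{Cov}V\|$. With $m=\|P\|_F\|R\|$, we have $\|B\|_F\le m$ and $\|B\|\le m/\sqrt{\log d}$. Take $x=Cm\sqrt{\log d}$ with $C$ large enough.

If $\xi$ is infinite, keep finitely many columns of $P$ and $R$. This does not increase their norms, and the truncated inner products converge to $U'V$ in $L^1$. The bound passes to the limit. ∎

**Lemma S.3.2.** *Let $Q\succeq0$, $\Sigma\succeq I$, $\|b\|_0\le s$ and $0<2s\lambda<1$. Suppose all entries of $Q-\Sigma$ and $w$ are at most $\lambda/6$ in absolute value. Then every minimizer $\hat h$ of*
$$F(h)=h'Qh-2w'h+\lambda(\|b+h\|_1-\|b\|_1)$$
*satisfies $\|\hat h\|_1\le2s\lambda$ and $-s\lambda^2\le F(\hat h)\le0$.*

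*Proof.* Splitting $h$ over the support of $b$ gives $\|b+h\|_1-\|b\|_1\ge\|h\|_1-2\sqrt s\|h\|_2$. Hence, for $\|h\|_1\le1$,
$$F(h)\ge\|h\|_2^2-2\lambda\sqrt s\|h\|_2+\Big(1-\frac16-\frac13\Big)\lambda\|h\|_1\ge\frac\lambda2\|h\|_1-s\lambda^2.$$
So $F>0=F(0)$ on the unit $\ell_1$ sphere, and by convexity also outside it. Since $F(\hat h)\le0$, the display applies to $\hat h$ and gives both claims. ∎

The last lemma is a form of the identification result of Maity et al. (2022), with the same count behind the fraction $4/7$.

**Lemma S.3.3.** *Let $y_1,\dots,y_K\in\mathbb R$, let $\mathcal I\subseteq[K]$ satisfy $|\mathcal I|\ge4K/7$, and let $\bar y$ be the mean over $\mathcal I$. Suppose $|y_k-\bar y|<\eta/2$ for $k\in\mathcal I$, and $|y_k-y_l|\ge2\eta$ for $k\in\mathcal I$, $l\notin\mathcal I$. Then $\bar y$ is the unique minimizer of $\sum_k\min\{(y_k-x)^2,\eta^2\}$.*

*Proof.* Put $G_J(x)=\sum_{k\in J}(\eta^2-(y_k-x)^2)_+$. We must maximize $G_{\mathcal I}+G_{\mathcal I^c}$. By separation, the two terms are never both positive. Moreover,
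$$G_{\mathcal I^c}\le|\mathcal I^c|\eta^2\le\tfrac34|\mathcal I|\eta^2<G_{\mathcal I}(\bar y),$$
so it suffices to maximize $G_{\mathcal I}$. The inliers span an interval of length less than $\eta$. Outside it, $G_{\mathcal I}$ is strictly smaller than at the nearer endpoint. On it, no term is truncated, so $G_{\mathcal I}$ is a quadratic with unique maximizer $\bar y$. ∎

## S.4 Additional Results

This section is not used in the proof of Proposition S.1.1.

### S.4.1 Necessity of the Two Qualifications

Fix $K$. Take standard Gaussian innovations, $\Phi^{(k)}=0$, $\mathcal I_{ij}=[K]$ and $\eta_{ij}=1$, so that all paths vanish. On the event of Section S.2, $\tilde\alpha^{(0)}$ is the mean of the $\tilde\beta^{(k)}$. By (S.7), uniformly in $i,j$,
$$\sqrt{N_k}\,\tilde\beta_{ij}^{(k)}=Z_{ij}^{(k)}+O\Big(\frac{\log d}{\sqrt{N_k}}\Big),\qquad Z_{ij}^{(k)}=\frac1{\sqrt{N_k}}\sum_{t=1}^{N_k}\xi_{j,t-1}^{(k)}\xi_{i,t}^{(k)}.$$
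The summands are orthonormal and 1-dependent in $t$. For fixed $d$, the central limit theorem therefore shows that the $Z_{ij}^{(k)}$ converge jointly to independent standard normal variables.

Among $d^2$ independent standard normal variables, the number exceeding $\sqrt{a\log d^2}$ in absolute value is binomial with mean $d^{2-a+o(1)}$. For fixed $a\in(0,2)$, it diverges in probability. If $N_{\min}$ grows fast enough with $d$, the same holds for the arrays $Z^{(k)}$ and $K^{-1/2}\sum_kZ^{(k)}$, and all of KFP's assumptions are met.

*The threshold constant.* Let all $N_k=N$, and let $\delta_0=c\delta_0^\circ$ with $c^2<2(1-e)$. Choose $a$ strictly between $c^2/(1-e)$ and $2$. A diverging number of entries then survive thresholding, so $\|\hat\alpha^{(0)}\|_2/\delta_0\to\infty$ in probability, and (a) fails. This includes $c=1$, because $2(1-e)\ge8/7$.

*The sample lengths.* Let $K=2$ and $N_1/N_2\to\infty$. Then $\tilde\alpha^{(1)}=(\tilde\beta^{(1)}-\tilde\beta^{(2)})/2$. For every fixed $c$, the threshold $c\delta_1^\circ$ is $o(\sqrt{\log d/N_2})$, and by (S.8) so is $\|\tilde\beta^{(1)}\|_\infty$. Taking $a=1$ shows that a diverging number of entries survive, and (b) fails.

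### S.4.2 Threshold Constant for Gaussian Innovations

Suppose the innovations are Gaussian and $|\mathcal I_{ij}|\ge(1-e)K$ for all $i,j$, which is the role of $e$ in KFP. Then every $c>\sqrt2$ suffices in (a).

To see this, let $S$ be the average in (S.6) with $J=\mathcal I_{ij}$. It is a sum over time of conditionally Gaussian martingale differences, with total conditional variance
$$T=\frac1{|J|^2}\sum_{k\in J}\frac{\sigma_{k,i}^2}{N_k}\,\Theta_j^{(k)\prime}\hat\Sigma^{(k)}\Theta_j^{(k)}.$$
Since $\mathbb E\exp(\theta S-\theta^2T/2)=1$ for all real $\theta$, Markov's inequality gives
$$\mathbb P(|S|\ge x,\ T\le v)\le2\exp(-x^2/(2v)).$$
By (S.5), $\Theta_j'\hat\Sigma\Theta_j\le1+\nu\sqrt s$, so we may take $v=(1+o(1))(\delta_0^\circ)^2/\log d^2$.

Choose $x=c'\delta_0^\circ$ with $\sqrt2<c'<c$. The union bound over $(i,j)$ is $2d^{2-c'^2+o(1)}\to0$. By (S.7), $\|\tilde\alpha^{(0)}-\alpha^{(0)}\|_\infty<c\delta_0^\circ$ with probability tending to one, and (a) follows as before. Letting $e\downarrow0$ in Section S.4.1 shows that no constant below $\sqrt2$ works for all $e$.
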